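\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\expec}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\proba}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{How to count the local maxima of quickshift with a single norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickshift cuts an image into superpixels, one for each local maximum of a density estimate.
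For a simplified form of the algorithm, Garreau (2022) found the expected number of local maxima in a flat, noisy region.
The original proof separates three shapes of search window and relies on area formulas, Lipschitz estimates, and a numerically checked approximation.
In this paper, we give a short proof that needs none of these: the window is always the unit ball of a norm, so the triangle inequality handles the three shapes together.
We obtain explicit two-sided bounds, which imply the original statement with smaller error terms.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{INTRODUCTION}

Quickshift \citep{vedaldi2008} is a mode-seeking method, related to mean shift \citep{comaniciu2002}, that groups the pixels of an image into superpixels.
Every pixel receives a density value and is attached to a nearby pixel of larger value; the trees formed in this way are the superpixels.
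The user chooses a kernel size $k_s$ and a maximal distance $d_m$, but has no direct control over the number of trees.
This number matters downstream: in LIME \citep{ribeiro2016}, for example, each superpixel is a feature of the explanation.

\citet{garreau2022} explained how it depends on $k_s$ and $d_m$ in regions of constant color.
The main result of that paper (Theorem~3.2 there) says that, for a simplified algorithm, the mean number of local maxima is roughly the area of the region divided by the area of the window in which a pixel looks for its parent.
This window is a disk, a square, or a square with rounded corners, and most of the proof is spent on the last shape.

\subsection{Summary of the paper}

We prove this theorem again, from the definitions (Theorem~\ref{th:main}).
By symmetry, a pixel is the highest of the $n$ pixels in its window with probability $1/n$.
To estimate $n$, we observe that \textbf{the window is the unit ball of a norm, and rounding a point to the pixel grid hardly changes its norm.}
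This compares $n$ with the area of the window, whatever its shape, and the area does not have to be computed.

Section~\ref{sec:quickshift} fixes the notation.
Section~\ref{sec:homogeneous} contains the theorem, its complete proof, and a discussion of the error terms.
As a complement, the Appendix gives a short proof of the density approximation that motivates the simplified model.

\subsection{Related work}

Statistical guarantees for quickshift as a clustering method go back to \citet{jiang2017}.
The closest work to ours is \citet{garreau2022}, which to our knowledge contains the only previous proof of the theorem.
The model, the statement, and the plan of reducing to a lattice point count all come from there.
That proof obtains the probability $1/n$ by integrating a power of a distribution function (Lemma~3.2), then counts lattice points shape by shape.
For the rounded square, it computes the area of a circular segment (Appendix~B.2), proves Lipschitz bounds for this area in each of two variables (Appendix~B.3), and fits a polynomial to it numerically (Appendix~D.5).

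The two tools that we use instead are classical.
The symmetry argument is standard for local extrema of random functions on graphs \citep{baldi1989,ghosh2009}, and it drives the random-order proof of the Caro--Wei bound \citep{alon2016}.
Attaching a unit square to each lattice point is Gauss's idea, also used by \citet{garreau2022}.
Enclosing the union of such squares between two dilates of a convex body is a familiar device, see for instance \citet{basu2017}.
Our contribution is to notice that, in this form, the argument makes the geometric analysis of the window unnecessary.
In particular, we do not appeal to any general lattice point theorem, such as that of \citet{davenport1951}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{QUICKSHIFT: THE SETTING}
\label{sec:quickshift}

We use the definitions of \citet{garreau2022}, with a single letter for each pixel.
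An image assigns a color $\xi_x\in\Reals^3$ to each $x\in I:=\{1,\ldots,H\}\times\{1,\ldots,W\}$.
The hyperparameters are $k_s>0$ and $d_m\in(0,+\infty]$, and we set $k_w:=3k_s$.
We write $\abs{\cdot}_2$ and $\abs{\cdot}_\infty$ for the usual norms on the plane, and $\norm{\cdot}$ for the Euclidean norm on colors.

\subsection{Density estimation}

Let $C_x:=\{y\in I:\abs{y-x}_\infty\leq k_w\}$ and $\delta_z:=\exp(-\abs{z}_2^2/(2k_s^2))$.
The density estimate at $x$ and the total spatial weight at $x$ are
\[
P_x:=\sum_{y\in C_x}\delta_{y-x}\exp\left(\frac{-\norm{\xi_x-\xi_y}^2}{2k_s^2}\right)
\qquad\text{and}\qquad
\Delta_x:=\sum_{y\in C_x}\delta_{y-x}\,.
\]

\subsection{Graph construction}

The simplified algorithm takes an array $A\in\Reals^I$ and links each pixel $x$ to a nearest pixel of larger value, if there is one, in
\[
E_x:=I\cap(x+K)\,,\qquad\text{where}\qquad
K:=\{z\in\Reals^2:\abs{z}_\infty\leq k_w\text{ and }\abs{z}_2\leq d_m\}\,.
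\]
We call $K$ the \emph{window}, we denote its area by $B$, and we set $r:=\min(k_w,d_m)$.

\begin{definition}[Local maximum]
A pixel $x$ is a local maximum of $A$ if $A_x>A_y$ for every $y\in E_x\setminus\{x\}$.
For $R\subseteq I$, the number of local maxima lying in $R$ is denoted by $N_R(A)$.
\end{definition}

When the entries of $A$ are distinct, following the links from any pixel leads to a local maximum, and two linked pixels lead to the same one.
Thus each superpixel contains exactly one local maximum.
If $r<1$, then $E_x=\{x\}$ and every pixel is a local maximum.
We leave this degenerate case aside and take $r\geq 1$ from now on.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{HOMOGENEOUS PATCHES}
\label{sec:homogeneous}

A region of constant color is modeled as follows.

\begin{assumption}[Flat image]
\label{ass:flat}
The colors $\xi_x$, $x\in I$, are independent with common law $\mathcal{N}(c,\sigma^2\mathrm{I}_3)$, for some $c\in\Reals^3$ and $0<\sigma\leq k_s/5$.
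\end{assumption}

\subsection{A proxy for the density estimate}

Neighboring values of $P$ are dependent.
For this reason, the theorem of \citet{garreau2022} is stated for the array
\begin{equation}
\label{eq:def-Q}
Q_x:=g(\xi_x)\,\Delta_x\,,\qquad\text{where}\qquad
g(a):=\left(\frac{k_s^2}{k_s^2+\sigma^2}\right)^{3/2}\exp\left(\frac{-\norm{a-c}^2}{2(k_s^2+\sigma^2)}\right).
\end{equation}
At any given pixel, $Q$ is a good approximation of $P$.
We prove this in the Appendix, but it plays no role in what follows.

\subsection{Average number of local maxima}

\begin{theorem}[Average number of local maxima]
\label{th:main}
Suppose that Assumption~\ref{ass:flat} holds.
Let $R\subseteq I$ be an $h\times w$ rectangle whose distance to the border of the image exceeds $2k_w$, and set $\eta:=1/(\sqrt{2}\,r)$.
Then
\begin{equation}
\label{eq:two-sided}
\frac{hw}{(1+\eta)^2B}\;\leq\;\expec{N_R(Q)}\;\leq\;\frac{hw}{(1-\eta)^2B}\,.
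\end{equation}
In particular, with absolute implied constants,
\begin{equation}
\label{eq:three-cases}
\frac{\expec{N_R(Q)}}{hw}=
\begin{cases}
\dfrac{1}{\pi d_m^2}+\bigo{d_m^{-3}} & \text{if } d_m\leq k_w\,,\\[2.5ex]
\dfrac{1}{\pi(3k_wd_m-k_w^2-d_m^2)}+\bigo{k_w^{-2}} & \text{if } k_w<d_m\leq\sqrt{2}\,k_w\,,\\[2.5ex]
\dfrac{1}{4k_w^2}+\bigo{k_w^{-3}} & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

Theorem~3.2 of \citet{garreau2022} is Eq.~\eqref{eq:three-cases} with the larger error terms $\bigo{1/d_m}$, $\bigo{1/k_w}$, and $\bigo{1/k_w}$, so it follows at once.
Eq.~\eqref{eq:two-sided} says that \textbf{there is on average one local maximum per window area, up to a relative error $\bigo{1/r}$.}
Multiplying both hyperparameters by $\kappa$ dilates $K$ by $\kappa$, and therefore divides the leading term $hw/B$ by $\kappa^2$.

\medskip
\noindent\textit{Proof of Theorem~\ref{th:main}.}
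Let $n:=\#(K\cap\Integers^2)$ and fix $x\in R$.
Because of the margin $2k_w$, the border truncates neither $E_x$ nor any $C_y$ with $y\in E_x$.
Hence $E_x$ has $n$ elements, and $\Delta_y$ is the same for all of them.
By Eq.~\eqref{eq:def-Q}, the $Q_y$, $y\in E_x$, are then i.i.d.
They are almost surely distinct, since $g(\xi_y)$ is a strictly decreasing function of the continuous random variable $\norm{\xi_y-c}$.
Exactly one of them is the largest, and by symmetry it is $Q_x$ with probability $1/n$.
Summing over $x\in R$ gives
\begin{equation}
\label{eq:exact}
\expec{N_R(Q)}=\frac{hw}{n}\,.
\end{equation}
Eq.~\eqref{eq:two-sided} now follows from the next lemma.

\begin{lemma}[Rounding]
\label{lemma:rounding}
It holds that $(1-\eta)^2B\leq n\leq(1+\eta)^2B$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lemma:rounding}.}
The window $K$ is the unit ball of the norm
\[
\nu(z):=\max\left(\frac{\abs{z}_\infty}{k_w},\frac{\abs{z}_2}{d_m}\right)\leq\frac{\abs{z}_2}{r}\,.
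\]
Rounding both coordinates to the nearest integer (ties upward) moves a point by a Euclidean distance of at most $1/\sqrt{2}$.
By the triangle inequality, it changes $\nu$ by at most $\eta<1$.
Thus the set $U$ of points that are rounded into $K$ satisfies
\[
(1-\eta)K\subseteq U\subseteq(1+\eta)K\,.
\]
But $U$ is a disjoint union of $n$ unit squares, and we conclude by comparing areas.
\qed

\medskip
It remains to read off Eq.~\eqref{eq:three-cases}.
Since $K$ contains the disk of radius $r$, we have $B\geq\pi r^2$.
As $\eta\leq1/\sqrt{2}$, Eq.~\eqref{eq:two-sided} gives
\begin{equation}
\label{eq:uniform}
\frac{\expec{N_R(Q)}}{hw}=\frac{1+\bigo{\eta}}{B}=\frac{1}{B}+\bigo{r^{-3}}\,.
\end{equation}
This settles the first and last cases, where $K$ is a disk of area $\pi d_m^2$ or a square of area $4k_w^2$.
In the middle case, $r=k_w$ and
\[
p:=\pi(3k_wd_m-k_w^2-d_m^2)=\pi k_w^2+\pi(d_m-k_w)(2k_w-d_m)\geq\pi k_w^2\,.
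\]
So $1/p$ and $1/B$ both lie between $0$ and $1/(\pi k_w^2)$, and they differ by $\bigo{k_w^{-2}}$.
\qed

\subsection{A closer look at the error terms}

The error terms in the original statement are larger than the leading terms.
The proof in \citet{garreau2022} actually gives more, namely a relative error $\bigo{1/r}$ with respect to the exact area $B$.
This stronger form is our Eq.~\eqref{eq:uniform}.
The following remarks show that no better order is possible.

\begin{remark}[The exponent $3$ is optimal in Eq.~\eqref{eq:uniform}]
If $k_w$ is an integer and $d_m\geq\sqrt{2}\,k_w$, then $n=(2k_w+1)^2$ and $B=4k_w^2$.
Hence $1/B-1/n\sim1/(4k_w^3)$ as $k_w\to\infty$.
\end{remark}

\begin{remark}[The exponent $2$ is optimal in the middle case]
At $d_m=\sqrt{2}\,k_w$, we have $B=4k_w^2$, whereas $p=3\pi(\sqrt{2}-1)k_w^2\approx3.904\,k_w^2$.
Thus $1/p-1/B$ is a nonzero constant times $k_w^{-2}$.
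It is not $\bigo{d_m^{-3}}$, as asserted in Appendix~B.4 of \citet{garreau2022}; the theorem stated there is unaffected.
For a vanishing relative error, one must keep $B$ rather than $p$.
Its value in this regime, which we did not need, is found by cutting $K$ into four triangles and four circular sectors:
\[
B=4k_w\sqrt{d_m^2-k_w^2}+d_m^2\left(\pi-4\arccos\frac{k_w}{d_m}\right).
\]
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{CONCLUSION}

The scaling law for quickshift on flat regions follows from a symmetry and the triangle inequality.
The proof of Eq.~\eqref{eq:two-sided} uses very little of the model: $R$ can be any set of $hw$ pixels with the same margin, and the colors can be i.i.d.\ with any law having a density.

Like the original result, Theorem~\ref{th:main} concerns the simplified graph construction applied to $Q$.
It does not count the local maxima of $P$, whose values in a window are not exchangeable in general, and it does not cover the original algorithm, whose window depends on the colors.
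We leave these two questions open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{alon2016}
N.~Alon and J.~H. Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem[Baldi et~al.(1989)]{baldi1989}
P.~Baldi, Y.~Rinott, and C.~Stein.
\newblock On the distribution of the number of local minima of a random function on a graph.
\newblock In \emph{Advances in Neural Information Processing Systems 2}, pages 727--732, 1989.

\bibitem[Basu and Oertel(2017)]{basu2017}
A.~Basu and T.~Oertel.
\newblock Centerpoints: a link between optimization and convex geometry.
\newblock \emph{SIAM Journal on Optimization}, 27(2), 2017. arXiv:1511.08609.

\bibitem[Comaniciu and Meer(2002)]{comaniciu2002}
D.~Comaniciu and P.~Meer.
\newblock Mean shift: a robust approach toward feature space analysis.
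\newblock \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 24(5):603--619, 2002.

\bibitem[Davenport(1951)]{davenport1951}
H.~Davenport.
\newblock On a principle of Lipschitz.
\newblock \emph{Journal of the London Mathematical Society}, 26:179--183, 1951.

\bibitem[Garreau(2022)]{garreau2022}
D.~Garreau.
\newblock How to scale hyperparameters for quickshift image segmentation.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 151, 2022. arXiv:2201.09286.

\bibitem[Ghosh and Goldstein(2009)]{ghosh2009}
S.~Ghosh and L.~Goldstein.
\newblock Concentration of measures via size biased couplings.
\newblock arXiv:0906.3886, Section~4.2, 2009.

\bibitem[Jiang(2017)]{jiang2017}
H.~Jiang.
\newblock On the consistency of quick shift.
\newblock In \emph{Advances in Neural Information Processing Systems 30}, 2017. arXiv:1710.10646.

\bibitem[Ribeiro et~al.(2016)]{ribeiro2016}
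M.~T. Ribeiro, S.~Singh, and C.~Guestrin.
\newblock ``Why should I trust you?'': explaining the predictions of any classifier.
\newblock In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, 2016.

\bibitem[Vedaldi and Soatto(2008)]{vedaldi2008}
A.~Vedaldi and S.~Soatto.
\newblock Quick shift and kernel methods for mode seeking.
\newblock In \emph{European Conference on Computer Vision}, 2008.

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{APPROXIMATING THE DENSITY ESTIMATE}

This appendix is independent of Theorem~\ref{th:main}.
Theorem~3.1 of \citet{garreau2022} justifies the choice of $Q$ by the bound $\proba{\abs{P_x-Q_x}>\varepsilon}\leq71\sigma^2/\varepsilon^2$, valid for $k_s\geq5$ and $x$ away from the border.
It is proved there with a H\'ajek projection and a comparison of variances.
Conditioning on $\xi_x$, which that paper uses to motivate $Q$, turns out to be enough.

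\begin{proposition}[$Q$ approximates $P$]
Suppose that Assumption~\ref{ass:flat} holds and that $k_s\geq5$.
Then, for all $x\in I$ and $\varepsilon>0$,
\[
\expec{(P_x-Q_x)^2}\leq\frac{60\sigma^4}{k_s^2}
\qquad\text{and}\qquad
\proba{\abs{P_x-Q_x}>\varepsilon}\leq\frac{12\sigma^2}{5\varepsilon^2}\,.
\]
\end{proposition}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi_x$, and set
\[
Y:=\exp\left(\frac{-\norm{\xi_x-\xi'}^2}{2k_s^2}\right),\qquad
Y_y:=\exp\left(\frac{-\norm{\xi_x-\xi_y}^2}{2k_s^2}\right),\qquad
G:=g(\xi_x)\,.
\]
Convolving two Gaussian densities shows that $\expec{Y\mid\xi_x}=G$.
By definition,
\[
P_x-Q_x=\sum_{y\in C_x}\delta_{y-x}(Y_y-G)\,.
\]
Given $\xi_x$, the variable $Y_x-G=1-G$ is constant, while the other $Y_y-G$ are independent, centered, and distributed as $Y-G$.
The terms of the sum are therefore orthogonal in $L^2$.
Since
\[
\expec{(1-G)^2}+\expec{(Y-G)^2}=\expec{(1-Y)^2}\,,
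\]
each $Y_y-G$ has second moment at most $\expec{(1-Y)^2}$.
Now $0\leq1-Y\leq\norm{\xi_x-\xi'}^2/(2k_s^2)$.
The right-hand side is $\sigma^2/k_s^2$ times a $\chi^2$ variable with three degrees of freedom, whose second moment is $15$.
Comparing a sum with an integral, we obtain
\[
\expec{(P_x-Q_x)^2}\leq\frac{15\sigma^4}{k_s^4}\Bigl(\sum_{j\in\Integers}\mathrm{e}^{-j^2/k_s^2}\Bigr)^2
\leq\frac{15\sigma^4}{k_s^4}\left(1+\sqrt{\pi}\,k_s\right)^2\leq\frac{60\sigma^4}{k_s^2}\,,
\]
where the last step uses $k_s\geq5$.
The second claim follows from Markov's inequality and $\sigma^2\leq k_s^2/25$.
\end{proof}

\end{document}
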